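# NEAR-OPTIMAL CACHE PLACEMENT FOR ANY NUMBER OF ITEMS WITH A CONSTANT NUMBER OF EXTRA SLOTS

Claude

*Autonomous unpublished manuscript*

**Abstract** Hau et al. solved the cache placement problem without link capacities in $|V|^{O(kw)}$ time for $k$ items on a network of treewidth $w$. We show that the exponential dependence on $k$ disappears if a small error and a constant number of extra slots per cache are allowed. Our randomized algorithm runs in expected time $|V|^{O(w)}$ times a polynomial in the input size and $1/\varepsilon$. It adds $O(\varepsilon^{-1}\log^2\varepsilon^{-1})$ slots to each cache, and its cost is at most $1+\varepsilon$ times the optimum for the original cache sizes. The number of extra slots is independent of the network, the number of items and the cache sizes. It is also nearly best possible: with $a$ extra slots, a ratio $1+\Omega(1/a)$ is NP-hard to beat even on stars. The algorithm follows from a rounding theorem, valid on every undirected network, that reduces many items to one. On general networks it gives the ratio $2+\varepsilon$ with the same number of extra slots.

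**Keywords:** Combinatorial optimization, data placement, facility location, treewidth, resource augmentation

## 1. Introduction

In cooperative caching, the core nodes of a network store copies of items, and each request is served from the nearest copy. Hau, Kakimura, Kawarabayashi, Kobayashi, Matsuoka and Yokoi [13] studied how to choose the copies in the Japanese academic backbone SINET. They observed that such backbones have small treewidth, and gave an exact dynamic program that takes $|V|^{O(kw)}$ time for $k$ items and treewidth $w$. For large $k$, their guarantee is an 8-approximation, which makes no use of the treewidth.

A content catalogue is usually far larger than the network that carries it. It is therefore natural to ask whether a tree-like structure still helps when $k$ is unbounded. The items interact only by competing for cache space, so the question is how much this competition costs. In this paper we measure it in *extra slots*. An algorithm may exceed the size of each cache by an additive amount $a$, and it is compared with the best placement that does not. We consider undirected networks without link capacities, and obtain three results.

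(i) On every network, a fractional placement can be rounded so that each expected access distance grows by a factor of at most $1+\varepsilon$, while the load of each cache grows by only $O(\varepsilon^{-1}\log^2\varepsilon^{-1})$ (Theorem 4.1).

(ii) With this many extra slots, there are randomized polynomial-time algorithms with ratio $1+\varepsilon$ on networks of bounded treewidth and $2+\varepsilon$ on general networks, for any number of items (Theorem 4.2 and Corollary 4.3).

(iii) For every fixed $a\ge1$, it is NP-hard to beat a ratio $1+\Omega(1/a)$ with $a$ extra slots, even on a star (Theorem 5.1).

The algorithms also allow storage costs and items of different sizes. In that case one slot is the size of the largest item.

By (ii) and (iii), on networks of bounded treewidth the best ratio achievable with a large constant number $a$ of extra slots lies between
$$1+\Omega(1/a)\quad\text{and}\quad 1+O(\log^2 a/a),$$
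unless NP has randomized polynomial-time algorithms. In particular, extra slots cannot be avoided in an approximation scheme.

The main work is in (i). A fractional placement gives each item a probability distribution over sets of core nodes. If the items are sampled independently, a cache of size $q$ overflows by $O(\sqrt{q\log|V|}+\log|V|)$ with high probability. We must remove the dependence on both $q$ and $|V|$. Deleting the surplus copies does not work, because the next copy may be arbitrarily far away. Moving them does not work directly either, because it overloads other caches and destroys correlations on which the cost depends. We combine the two operations in a linear balancing process, whose rates are determined by how isolated each copy is. The triangle inequality prevents the copies of one item from reinforcing each other in this process, and this bounds its variance by a constant.

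Section 2 defines the model and its relaxation. Section 3 shows how to merge two placements into one. Section 4 derives the rounding theorem and the algorithms, and Section 5 proves the lower bound.

### Related work

Cache placement is also known as data placement. On general networks without extra slots, the approximation ratio was improved from 10 [3] to 8 [23], to 7.081 in the absence of storage costs [17], and recently to $1+2e\approx6.44$ [8]. Our ratio $2+\varepsilon$ uses extra slots, so it does not replace these bounds in their setting. When items have different sizes, even feasibility is NP-hard, and the constant-factor algorithm of [3] already uses an extra slot.

For unit sizes, exact polynomial-time algorithms are known for hierarchical (ultrametric) costs [16], for a constant number of nodes [2], and for constant $k$ and $w$ [13]. To our knowledge, no approximation scheme was known for trees with arbitrary demands and unbounded $k$, with any constant number of extra slots. Ganian, Mc Inerney and Tsigkari [10] proved NP-hardness of a hit-rate model on subdivided stars. Our reduction amplifies a gadget of the same kind.

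Several of our tools are borrowed. Pricing the cache constraints splits the problem into facility location problems (see, e.g., [7]), and we exploit this by approximate separation as in [4]. Rounding one binary digit at a time is a standard device in discrepancy theory [19]. Combining two facility sets through nearest neighbors is central to algorithms for the median problem [15, 18]. Our last rounding step uses bundles as in [5] and sorted sizes as in [22]. The balancing process resembles the self-balancing walk of Alweiss, Liu and Sawhney [1]. That walk draws a fresh random sign for every vector, whereas here all copies of an item must share one sign. The damping, the processing order and the analysis that handle this dependence (Section 3.2), and the repair in Section 3.3, are the new ingredients.

## 2. Optimization Model and Its Relaxation

### 2.1. Cache placement problem with extra slots

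Let $G=(V,E)$ be a connected undirected graph with positive integer link lengths, and let $\operatorname{dist}$ denote shortest-path distance. The distance between two sets is the minimum distance between their elements. Each core node $u\in U\subseteq V$ has a rational cache size $q(u)\ge0$. Each of the $k$ items $i\in I$ has a rational size $s(i)\in(0,1]$. Demands $d(v,i)$ and storage costs $f(u,i)$ are nonnegative integers.

A *placement* $S=(S_i)_{i\in I}$ assigns a nonempty set $S_i\subseteq U$ to each item. Its cost is $\sum_i C_i(S_i)$, and its load at $u$ is $\operatorname{load}(u,S)$, where
$$C_i(T)=\sum_{u\in T}f(u,i)+\sum_{v\in V}d(v,i)\operatorname{dist}(v,T),\qquad \operatorname{load}(u,S)=\sum_{i:\,u\in S_i}s(i).$$
The placement *uses $a$ extra slots* if $\operatorname{load}(u,S)\le q(u)+a$ for all $u\in U$. It is *feasible* if this holds with $a=0$. We assume that a feasible placement exists, and write OPT for the minimum cost of one.

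Problem (2.1) of [13] is the case $s\equiv1$, $f\equiv0$. An original file can be pinned to a core node by giving that node a sufficiently large demand for it.

The problem with one item and no cache constraints is uncapacitated facility location. Given opening costs $o(u)\ge0$ and demands $d(v)$, a *$(\gamma,\alpha)$-algorithm* returns a nonempty set $T\subseteq U$ such that, for every nonempty $T^*\subseteq U$,
$$o(T)+\sum_v d(v)\operatorname{dist}(v,T)\le\gamma\, o(T^*)+\alpha\sum_v d(v)\operatorname{dist}(v,T^*).$$
Here and below, a vector evaluated on a set means the sum of its entries over that set.

### 2.2. Fractional placements

A *fractional placement* $z$ gives each item $i$ a probability distribution $z_i$ on the nonempty subsets of $U$, written as an explicit list. Its cost and loads are the expected cost and loads when each $S_i$ is drawn from $z_i$.

**Lemma 2.1.** *Let $1\le\gamma\le\alpha$. There is a procedure that takes a rational $\tau$, runs in polynomial time with calls to a $(\gamma,\alpha)$-algorithm for $G$, and either fails or returns a fractional placement $z$ of cost less than $\tau$ with $\operatorname{load}(u,z)\le\gamma q(u)$ for all $u$. It does not fail if $\tau>\alpha\,\mathrm{OPT}$.*

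*Proof.* Finding a cheapest fractional placement with these loads is a linear program. Its dual is
$$\begin{aligned}\text{maximize}\quad&\sum_i y_i-\gamma\sum_u q(u)\pi(u)\\ \text{subject to}\quad& y_i\le C_i(T)+s(i)\pi(T)\quad(i\in I,\ \emptyset\ne T\subseteq U),\qquad \pi\ge0.\end{aligned}\tag{2.1}$$
Add the constraint that the objective is at least $\tau$, and apply the ellipsoid method [12]. Suppose that the current point satisfies this constraint and $\pi\ge0$. For each item $i$, call the algorithm with opening costs $f(u,i)+s(i)\pi(u)$, and let $T_i$ be its output. If the constraint for some $(i,T_i)$ is violated, we use it to separate. Otherwise the procedure fails.

In case of failure, an optimal placement $S^*$ satisfies
$$\sum_i y_i\le\sum_i\bigl(\alpha C_i(S_i^*)+\gamma s(i)\pi(S_i^*)\bigr)\le\alpha\,\mathrm{OPT}+\gamma\sum_u q(u)\pi(u),$$
so $\tau\le\alpha\,\mathrm{OPT}$.

If there is no failure, we obtain polynomially many constraints of (2.1) under which the maximum is less than $\tau$. These constraints are satisfied by the zero vector. By duality, the primal program restricted to the corresponding pairs $(i,T)$ has a solution of cost less than $\tau$. $\square$

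We also use the following standard consequence of the integrality of network flows. A family of sets is *laminar* if any two members are disjoint or nested.

**Lemma 2.2.** *Let $X$ be a nonnegative rational vector on a finite set, and let $\mathcal F_1,\mathcal F_2$ be laminar families on that set. In expected polynomial time we can sample an integer vector $\hat X$ with $\mathbb E\hat X=X$ such that $\lfloor X(F)\rfloor\le\hat X(F)\le\lceil X(F)\rceil$ whenever $F$ is a singleton or belongs to $\mathcal F_1\cup\mathcal F_2$.*

*Proof.* The incidence matrix of a union of two laminar families is totally unimodular [21, Theorem 41.11]. Hence these inequalities define an integral polytope containing $X$. Write $X$ as a convex combination of its vertices [12], and sample one. $\square$

## 3. Merging Two Placements

In this section we are given two placements $A$ and $B$. We construct a random placement whose loads and expected distances exceed the averages for $A$ and $B$ only slightly. Fix an integer $h\ge4$, and put
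$$\eta=2^{-h},\qquad\Lambda=4h,\qquad p=26h,\qquad\kappa=\frac{\eta^2}{16p},\qquad a_0=\frac{10p}{\eta}.$$
For a random variable $Z$, let $\|Z\|_t=(\mathbb E|Z|^t)^{1/t}$ and $Z^+=\max\{Z,0\}$.

### 3.1. Pairs and groups

For each item $i$, create a *copy* of sign $+1$ at each node of $A_i$ and a copy of sign $-1$ at each node of $B_i$. A copy $x$ has a sign $\sigma(x)$, a node $u(x)$, and the size $s(x)$ of its item. Distances between copies are distances between their nodes. Let $\ell(x)$ be the distance from $x$ to the nearest copy of the same item with the opposite sign.

Let $P=\{x,x'\}$ consist of two copies of one item with opposite signs. Let $\nu(P)$ be the distance from $P$ to the remaining copies of that item, or $\infty$ if there are none. We call $P$ a *pair*, and $x,x'$ *mates*, if
$$\Lambda\operatorname{dist}(x,x')\le\nu(P).$$
A node holds at most two copies of an item, so a pair has $\nu(P)>0$. It also satisfies $\ell(x)=\ell(x')=\operatorname{dist}(x,x')$.

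Distinct pairs are disjoint. Indeed, if $\{x,x'\}$ and $\{x,x''\}$ were distinct pairs, then $\operatorname{dist}(x,x'')\ge\Lambda\operatorname{dist}(x,x')\ge\Lambda^2\operatorname{dist}(x,x'')$. All three copies would then be at the same node.

For a pair $P$ and a copy $x\in P$, define
$$\beta(P)=\beta(x)=\Lambda\ell(x)/\nu(P)\in[0,1].$$
The pair is *free* if $\beta(P)\le\eta$, and *linked* otherwise. A copy that lies in no pair is *single*, and for it we put $\beta(x)=1$. Single copies and copies in linked pairs are *active*. Thus $\eta<\beta(x)\le1$ for every active copy. An item has at most one active copy at each node, because two copies at the same node form a free pair.

We will choose one copy of each free pair without regard to the other copies of its item. An active copy will occasionally be lost, so it needs a substitute nearby.

**Lemma 3.1.** *In polynomial time we can find disjoint sets of active copies, called* groups*, with the following properties.*

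(a) *Each group consists of three to five copies of one item, contains both signs, and is a union of single copies and linked pairs.*

(b) *For each active copy $x$, some group or free pair of the same item lies entirely within distance $12\Lambda\ell(x)/\beta(x)$ of $x$.*

*Proof.* We treat each item separately. For an active copy $x$, put $R(x)=2\Lambda\ell(x)/\beta(x)$. Let $x'$ be a nearest copy of the opposite sign; it is the mate of $x$ if $x$ has one. There is a third copy $x''$ within distance $\Lambda\ell(x)/\beta(x)$ of $\{x,x'\}$. For a linked pair this is the definition of $\beta$, and for a single copy it holds because $\{x,x'\}$ is not a pair. Hence $x'$ and $x''$ are within distance $R(x)$ of $x$.

Let $N(x)$ consist of $x,x',x''$ and their mates. It has three to five elements. If $y\in\{x',x''\}$ lies in a pair $P$ with $x\notin P$, then $\ell(y)\le\nu(P)\le\operatorname{dist}(x,y)\le R(x)$. So all of $N(x)$ is within distance $2R(x)$ of $x$.

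Scan the active copies in nondecreasing order of $R$. Make $N(x)$ a group if it contains no free pair and is disjoint from the earlier groups. Then (a) holds. If $N(x)$ becomes a group or contains a free pair, (b) is clear. Otherwise $N(x)$ meets a group $N(y)$ with $R(y)\le R(x)$, and this group lies within distance $2R(x)+4R(y)\le6R(x)$ of $x$. $\square$

### 3.2. Balancing the loads

Draw independent uniform signs $\xi_i\in\{+1,-1\}$, one for each item. A copy $x$ of item $i$ is *favored* if $\sigma(x)=\xi_i$. Keeping exactly the favored copies would give the right expected distances, but the loads would fluctuate too much. We perturb this choice as follows.

List the linked pairs of all items as $P_1,\dots,P_m$, so that
$$\nu(P_1)\ge\nu(P_2)\ge\dots\ge\nu(P_m).$$
Write $i_j,s_j,\beta_j,\nu_j$ for the item, the item size, and the values of $\beta$ and $\nu$ belonging to $P_j$. The two copies of $P_j$ are at distinct nodes, called its *ends*. Let $b_j\in\mathbb R^U$ be $+1$ at the end with the positive copy, $-1$ at the other end, and $0$ elsewhere. Let $D_j$ be the diagonal matrix with entry $1$ at the two ends and $0$ elsewhere.

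Put $\omega=1/2-6\eta$. Starting from $r_0=0\in\mathbb R^U$, define for $j=1,\dots,m$
$$g_j=\kappa\, b_j^{\top}r_{j-1},\qquad r_j=r_{j-1}+s_j(\omega\xi_{i_j}-g_j)\,b_j-\kappa s_j\beta_jD_jr_{j-1}.\tag{3.1}$$
The vector $r_j$ records the imbalance of the loads. The correction $g_j$ shifts a little of $P_j$ toward its less loaded end. The last term writes off a part of the imbalance, which we pay for by thinning the copies.

Let $\bar g_j$ be the point of $[-\eta,\eta]$ nearest to $g_j$. The *tentative value* of an active copy $x$ of item $i$ is
$$Y(x)=\frac12-\eta\beta(x)+\begin{cases}\sigma(x)\,\omega\xi_i&\text{if $x$ is single},\\ \sigma(x)(\omega\xi_i-\bar g_j)&\text{if }x\in P_j.\end{cases}\tag{3.2}$$
We always have $4\eta\le Y(x)\le1$, and $Y(x)\ge1-8\eta$ if $x$ is favored. A group contains a favored copy and at least two other copies. Therefore
$$Y(\Gamma)\ge1\ \text{ for every group }\Gamma,\qquad Y(P_j)=1-2\eta\beta_j\ \text{ for every }j.\tag{3.3}$$

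The next lemma is the key step. Its bound does not depend on the number of pairs at a node or on the number of pairs of an item.

**Lemma 3.2.** *For every $0\le l\le m$ and $u\in U$, we have $r_l(u)=\sum_i c_i\xi_i$ with deterministic coefficients satisfying $\sum_i c_i^2\le1/\kappa$.*

*Proof.* Put $Q_j=\kappa s_j(b_jb_j^\top+\beta_jD_j)$ and $M_j=\mathrm{Id}-Q_j$. Then (3.1) reads $r_j=M_jr_{j-1}+s_j\omega\xi_{i_j}b_j$. Only indices $j\le l$ are considered below. Let $\theta_l$ be the unit vector at $u$, and let $\theta_{j-1}=M_j\theta_j$. Since each $M_j$ is symmetric, $r_l(u)=\sum_ic_i\xi_i$ with
$$c_i=\omega\, s(i)\sum_{j:\,i_j=i}b_j^\top\theta_j.\tag{3.4}$$
The eigenvalues of $Q_j$ lie in $[0,3\kappa]\subseteq[0,1]$. Hence
$$\theta_j^\top\theta_j-\theta_{j-1}^\top\theta_{j-1}=\theta_j^\top(2Q_j-Q_j^2)\theta_j\ge\theta_j^\top Q_j\theta_j\ge\kappa s_j(b_j^\top\theta_j)^2.$$
Summing over $j$ gives
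$$\sum_j s_j(b_j^\top\theta_j)^2\le1/\kappa.\tag{3.5}$$

This would suffice if each item had only one linked pair. To handle the general case, we interpret $\theta_j$ by a random token. The token starts at $u$ and performs steps $j=l,l-1,\dots,1$. It *meets* $P_j$ if it is at an end of $P_j$ just before step $j$. In that case it crosses to the other end with probability $\kappa s_j$, disappears with probability $\kappa s_j\beta_j$, and otherwise stays. If it does not meet $P_j$, nothing happens in step $j$.

Then $\theta_j(u')$ is the probability that the token is at $u'$ just before step $j$. Let $\mu_j$ be the probability that it meets $P_j$, so that $|b_j^\top\theta_j|\le\mu_j$. The token disappears at most once, and $\beta_j>\eta$. Thus
$$\sum_j s_j\mu_j\le\frac1{\kappa\eta}.\tag{3.6}$$

Call $P_j$ *near* if $\operatorname{dist}(u,P_j)<\nu_j/2$, and *far* otherwise. Two pairs $P_j,P_{j'}$ of one item are at distance at least $\max\{\nu_j,\nu_{j'}\}$. By the triangle inequality, each item has at most one near pair. Let $F_i$ be the sum of $\mu_j$ over the far pairs of item $i$. We claim that
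$$F_i\le\eta.\tag{3.7}$$

Give the token a weight. It is initially $1$, is multiplied by $1+\beta_j$ when the token crosses $P_j$, and becomes $0$ when the token disappears. At a meeting with $P_j$, the expected relative gain and the expected relative loss both equal $\kappa s_j\beta_j$. So the weight is a nonnegative martingale.

Suppose that, before step $j$, the token crosses a pair $P_{j'}$ whose ends are at distance $t$. Then $j'>j$, so $\nu_{j'}\le\nu_j$, and the weight is multiplied by
$$1+\beta_{j'}\ge2^{\beta_{j'}}=2^{\Lambda t/\nu_{j'}}\ge2^{\Lambda t/\nu_j}.$$
Now suppose that the token meets a far pair $P_j$ of item $i$. Consider the period since its previous meeting with a far pair of item $i$, or since the start if there was none. In this period it has traveled a distance of at least $\nu_j/2$. Its weight has therefore grown by a factor of at least $2^{\Lambda/2}=\eta^{-2}$.

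At the $n$-th such meeting the weight is thus at least $\eta^{-2n}$. By the maximal inequality for nonnegative martingales, an $n$-th meeting occurs with probability at most $\eta^{2n}$. Since $F_i$ is the expected number of these meetings, $F_i\le\sum_{n\ge1}\eta^{2n}\le\eta$. This proves (3.7).

Let $n_i=|b_j^\top\theta_j|$ if $P_j$ is the near pair of item $i$, and let $n_i=0$ if there is none. By (3.4), $|c_i|\le\frac12s(i)(n_i+F_i)$. Using $s(i)\le1$ and (3.5)–(3.7), we obtain
$$\sum_ic_i^2\le\frac12\sum_is(i)\,n_i^2+\frac\eta2\sum_is(i)F_i\le\frac1{2\kappa}+\frac1{2\kappa}.\qquad\square$$

Let $H(u)$ be the total size of the active copies at $u$. We call $u$ *overloaded* if
$$\sum_{x\text{ active at }u}s(x)Y(x)>H(u)/2+a_0.$$

**Lemma 3.3.** *Each node is overloaded with probability at most $\eta^{24}$.*

*Proof.* Khintchine's inequality states that $\|\sum_ic_i\xi_i\|_p\le(p\sum_ic_i^2)^{1/2}$. Together with Lemma 3.2, it gives for all $j$ and $u$
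$$\|r_j(u)\|_p\le4p/\eta,\qquad\|\kappa r_j(u)\|_p\le\eta/4,\qquad\|g_j\|_p\le\eta/2.\tag{3.8}$$

Fix $u$. We may assume that it has an active copy. Let $J$ be the set of indices $j$ such that $u$ is an end of $P_j$. Let $W_1$ be the total size of the single copies at $u$, and put $W=W_1+\sum_{j\in J}s_j\beta_j>0$. Summing (3.1) over $j$ and substituting into (3.2), we get
$$\sum_{x\text{ active at }u}s(x)Y(x)-H(u)/2=Z_1+Z_2-\eta W,$$
where, with $i(x)$ denoting the item of $x$,
$$Z_1=r_m(u)+\kappa\sum_{j\in J}s_j\beta_jr_{j-1}(u)+\omega\sum_{x\text{ single at }u}s(x)\sigma(x)\xi_{i(x)},\qquad Z_2=\sum_{j\in J}s_j(g_j-\bar g_j)b_j(u).$$

The single copies at $u$ belong to different items. Hence the last term of $Z_1$ has $p$-norm at most $\frac12\sqrt{pW_1}\le\eta W_1/4+p/(4\eta)$. By (3.8), $\|Z_1\|_p\le5p/\eta+\eta W/4$. Markov's inequality gives
$$\Pr[Z_1>a_0+\eta W/2]\le2^{-p}.$$

Next, $|g_j-\bar g_j|\le\eta(|g_j|/\eta)^p$, and by (3.8) the right-hand side has expectation at most $\eta2^{-p}\le\beta_j2^{-p}$. Thus $\mathbb E|Z_2|\le2^{-p}W$, and
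$$\Pr[Z_2>\eta W/2]\le2^{1-p}/\eta.$$
The two probabilities sum to at most $3\eta^{25}\le\eta^{24}$. $\square$

### 3.3. Repairing overloaded nodes

In a large network, some nodes may still be overloaded. When we reduce the values at such a node, we must raise other values to keep every group at $1$, and this may overload further nodes. However, a group needs only the value $1/3$ on each copy, while a node can afford $1/2$. The disturbance therefore decays as it spreads.

For a vector $\phi\in[0,1]^U$ and an active copy $x$, let $\psi(x)$ be the maximum of $\phi(u(y))$ over the copies $y$ in the group of $x$. Put $\psi(x)=0$ if $x$ is in no group. We choose $\phi$ so that
$$\phi(u)=\begin{cases}1&\text{if $u$ is overloaded},\\[2pt] \dfrac{2}{3H(u)}\displaystyle\sum_{x\text{ active at }u}s(x)\psi(x)&\text{otherwise},\end{cases}\tag{3.9}$$
with $\phi(u)=0$ if $H(u)=0$.

The right-hand side is a monotone map of $[0,1]^U$ into itself, and it contracts the maximum norm by a factor $2/3$. So (3.9) has a unique solution. It is the least vector that dominates its own image, and hence it can be computed by linear programming. Define
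$$X(x)=\begin{cases}\min\{1,\ (1-\phi(u(x)))\,Y(x)+\psi(x)/3\}&\text{if $x$ is active},\\ 1/2&\text{if $x$ is in a free pair}.\end{cases}$$
For an active copy $x$ we have
$$Y(x)-\phi(u(x))\le X(x)\le Y(x)+\psi(x)/3.\tag{3.10}$$

**Lemma 3.4.** *For every outcome of the signs, $X(\Gamma)\ge1$ for each group $\Gamma$, and each node $u$ satisfies*
$$\sum_{x\text{ at }u}s(x)X(x)\le\frac{\operatorname{load}(u,A)+\operatorname{load}(u,B)}2+a_0.$$
*Moreover, $\mathbb E\phi(u)\le\eta^2$ for all nodes $u$, and $\mathbb E\psi(x)\le\eta^2$ for all active copies $x$.*

*Proof.* Let $\psi$ be the common value of $\psi(x)$ on $\Gamma$. If some copy of $\Gamma$ has $X(x)=1$, the first claim is clear. Otherwise (3.3) gives $X(\Gamma)\ge(1-\psi)Y(\Gamma)+|\Gamma|\psi/3\ge1$.

Copies in free pairs contribute exactly half of their size to the sum at $u$. If $u$ is overloaded, the active copies contribute at most $H(u)/3$. If it is not, then by (3.9) they contribute at most
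$$(1-\phi(u))\bigl(H(u)/2+a_0\bigr)+\phi(u)H(u)/2\le H(u)/2+a_0.$$
This proves the second claim.

Let $\rho=\max_u\|\phi(u)\|_8$. The groups do not depend on the signs and have at most five copies each. So $\|\psi(x)\|_8\le5^{1/8}\rho\le\frac54\rho$. By (3.9), $\phi(u)$ is at most the indicator that $u$ is overloaded, plus $2/3$ times a fixed average of values $\psi(x)$. Lemma 3.3 and the triangle inequality for $\|\cdot\|_8$ give $\rho\le\eta^3+\frac56\rho$. Hence $\rho\le6\eta^3$, and $\frac54\rho\le\eta^2$. $\square$

### 3.4. Rounding by network flows

Let $\mathcal F_1$ consist of all pairs and all groups. At each node, sort the copies in nonincreasing order of size, and let $\mathcal F_2$ consist of all prefixes of these lists. Both families are laminar. Apply Lemma 2.2 to $X$, and *keep* the copies with $\hat X(x)=1$. Let $S_i$ be the set of nodes at which a copy of item $i$ is kept.

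**Theorem 3.5.** *The above algorithm runs in expected time polynomial in the input size and $h$. It returns a placement $S$ such that, for all $u\in U$, $v\in V$ and $i\in I$,*

(a) $\operatorname{load}(u,S)\le\frac12\bigl(\operatorname{load}(u,A)+\operatorname{load}(u,B)\bigr)+260h2^h+1$ *always;*

(b) $\mathbb E\operatorname{dist}(v,S_i)\le(1+1728h2^{-h})\cdot\frac12\bigl(\operatorname{dist}(v,A_i)+\operatorname{dist}(v,B_i)\bigr)$;

(c) $\Pr[u\in S_i]\le\frac12\bigl(\mathbf 1[u\in A_i]+\mathbf 1[u\in B_i]\bigr)$.

*Proof.* The recurrence (3.1) is linear, so all numbers have polynomial length, and the running time follows. Every group and every free pair keeps a copy. By Lemma 3.1(b), each item has a group or a free pair, so $S$ is a placement. The same lemma shows that every active copy $x$ of item $i$ always satisfies
$$\operatorname{dist}(x,S_i)\le12\Lambda\ell(x)/\beta(x).\tag{3.11}$$

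(a) The vector of sizes at $u$ is a nonnegative combination of the indicator vectors of the prefixes, with coefficients that sum to at most $1$. Rounding increases each prefix sum by less than $1$. Hence it increases the load by at most $1$, and Lemma 3.4 applies.

(b) We first show that every active copy $x$ of item $i$ satisfies
$$\mathbb E\bigl[\mathbf 1[x\text{ is favored}]\cdot\operatorname{dist}(x,S_i)\bigr]\le108\eta\Lambda\,\ell(x).\tag{3.12}$$
By (3.10) and Lemma 3.4, the probability that $x$ is favored but not kept is at most $8\eta+\eta^2\le9\eta$. If $x$ is single, (3.12) follows from (3.11).

Suppose that $x$ lies in a linked pair $P$. Given the signs, $\hat X(P)$ is the floor or the ceiling of $X(P)$, and its mean is $X(P)$. So the conditional probability that $P$ keeps no copy is $(1-X(P))^+$. By (3.3), (3.10) and Lemma 3.4, its expectation is at most $2\eta\beta(x)+2\eta^2\le4\eta\beta(x)$. If the mate of $x$ is kept, then $\operatorname{dist}(x,S_i)\le\ell(x)$. Thus the left-hand side of (3.12) is at most
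$$9\eta\,\ell(x)+4\eta\beta(x)\cdot12\Lambda\ell(x)/\beta(x)\le108\eta\Lambda\,\ell(x).$$

Now let $x^+$ and $x^-$ be positive and negative copies of item $i$ nearest to $v$. Put $L=\operatorname{dist}(v,A_i)+\operatorname{dist}(v,B_i)$. Then $\ell(x^\pm)\le\operatorname{dist}(x^+,x^-)\le L$. If $\{x^+,x^-\}$ is a free pair, exactly one of its copies is kept, each with probability $1/2$. In this case $\mathbb E\operatorname{dist}(v,S_i)\le L/2$.

Otherwise we bound the distance through the favored one of the two copies:
$$\mathbb E\operatorname{dist}(v,S_i)\le\frac L2+\sum_{x\in\{x^+,x^-\}}\mathbb E\bigl[\mathbf 1[x\text{ is favored}]\cdot\operatorname{dist}(x,S_i)\bigr].$$
If $x$ is active, its term is at most $108\eta\Lambda L$ by (3.12). If $x$ lies in a free pair $P$, then the other of the two copies is outside $P$, so $\nu(P)\le L$. In that case $\operatorname{dist}(x,S_i)\le\ell(x)\le\eta\nu(P)\le\eta L$ always. Altogether, $\mathbb E\operatorname{dist}(v,S_i)\le(1+432\eta\Lambda)L/2$, which is (b).

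(c) Each $\bar g_j$ is an odd function of $(\xi_i)_{i\in I}$, so it has mean zero. For an active copy, (3.2), (3.10) and Lemma 3.4 give $\mathbb EX(x)\le\frac12-\eta\beta(x)+\eta^2/3\le\frac12$. Hence every copy is kept with probability at most $1/2$. $\square$

## 4. Reducing to a Single Item

### 4.1. Rounding a fractional placement

We round a general fractional placement by repeated merging. The rounding does not look at the demands.

**Theorem 4.1.** *Let $z$ be a fractional placement on any undirected network, and let $0<\varepsilon\le1/2$. In expected polynomial time we can sample a placement $S$ such that, for all $u\in U$, $v\in V$ and $i\in I$,*

(a) $\operatorname{load}(u,S)\le\operatorname{load}(u,z)+O(\varepsilon^{-1}\log^2\varepsilon^{-1})$ *always, with an absolute implied constant;*

(b) $\mathbb E\operatorname{dist}(v,S_i)\le(1+\varepsilon)\,\mathbb E_{T\sim z_i}\operatorname{dist}(v,T)$;

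(c) $\Pr[u\in S_i]\le\Pr_{T\sim z_i}[u\in T]$.

*Proof.* Let $2^n$ be the smallest power of two that is at least the total number of sets listed in $z$. For each item $i$, use Lemma 2.2 to round the numbers $2^nz_i(T)$ to adjacent integers, preserving their expectations and their sum $2^n$. This gives each item a list of $2^n$ sets, possibly with repetitions. We identify a list with the uniform distribution on its entries. This step preserves the distributions $z_i$ in expectation and increases each load by at most $1$.

Fix an integer $h\ge4$. For $t=n,n-1,\dots,1$, we shorten all lists from length $2^t$ to length $2^{t-1}$ as follows. Divide the list of each item $i$ into $2^{t-1}$ couples. Regard each couple as a separate item of size $s(i)$, with one set in a placement $A$ and the other in a placement $B$. Apply Theorem 3.5 once to all these items together, with parameter $h_t=h+\lceil t/2\rceil$. Replace each couple by the resulting set. At the end each list has one entry, which is $S_i$.

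After step $t$, each entry has probability $2^{1-t}$. By Theorem 3.5(a), the total increase of a load over all steps is at most
$$\sum_{t\ge1}2^{1-t}\bigl(260h_t2^{h_t}+1\bigr)=O(h2^h).$$
Apply Theorem 3.5(b) conditionally at each step. The expected distances grow by a factor of at most
$$\prod_{t\ge1}\bigl(1+1728h_t2^{-h_t}\bigr)\le\exp\bigl(O(h2^{-h})\bigr).$$
Theorem 3.5(c) gives (c) in the same way.

Finally, choose the least $h$ with $2^h\ge K\varepsilon^{-1}\log\varepsilon^{-1}$, where $K$ is a sufficiently large absolute constant. Then the above factor is at most $1+\varepsilon$, and $h2^h=O(\varepsilon^{-1}\log^2\varepsilon^{-1})$. $\square$

### 4.2. Approximation algorithms

**Theorem 4.2.** *Suppose that facility location on $G$ has a $(\gamma,\alpha)$-algorithm with $1\le\gamma\le\alpha$, and let $0<\varepsilon\le1/2$. For every feasible cache placement instance on $G$, we can find a placement $S$ of cost at most $(1+\varepsilon)\alpha\,\mathrm{OPT}$ with*
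$$\operatorname{load}(u,S)\le\gamma q(u)+O(\varepsilon^{-1}\log^2\varepsilon^{-1})\qquad(u\in U).$$
*The expected running time and the number of calls to the $(\gamma,\alpha)$-algorithm are polynomial in the input size and $1/\varepsilon$.*

*Proof.* Run the procedure of Lemma 2.1 with $\tau=\frac14(1+\varepsilon)^j$ for $j=0,1,2,\dots$ until it succeeds. We obtain a fractional placement of cost less than $\tau$, where either $\tau=1/4$ or $\tau\le(1+\varepsilon)\alpha\,\mathrm{OPT}$.

Theorem 4.1 turns it into a placement with the required loads and with expected cost at most $(1+\varepsilon)\tau$. By Markov's inequality, the cost is at most $(1+2\varepsilon)\tau$ with probability at least $\varepsilon/2$. We repeat the rounding until this happens. If $\tau=1/4$, the cost is $0$, since it is an integer. Otherwise it is at most $(1+4\varepsilon)\alpha\,\mathrm{OPT}$. Replacing $\varepsilon$ by $\varepsilon/4$ completes the proof. $\square$

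We apply the theorem to three known algorithms for facility location with arbitrary opening costs.

- On graphs of treewidth $w$, the problem can be solved exactly with $|V|^{O(w)}$ arithmetic operations [11]. This is a $(1,1)$-algorithm.
- On all graphs, the greedy algorithm of Jain et al. [14] is a polynomial-time $(1,2)$-algorithm.
- On planar graphs with unit clients, there is a polynomial-time approximation scheme [6]. This is a $(1+\varepsilon,1+\varepsilon)$-algorithm, and a polynomially bounded demand can be represented by that many unit clients.

**Corollary 4.3.** *Let $0<\varepsilon\le1/2$. There is a number $a=O(\varepsilon^{-1}\log^2\varepsilon^{-1})$ such that the following hold for feasible instances with any number of items.*

(a) *On graphs of treewidth $w$, a placement of cost at most $(1+\varepsilon)\mathrm{OPT}$ using $a$ extra slots can be found in expected time $|V|^{O(w)}$ times a polynomial in the input size and $1/\varepsilon$.*

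(b) *On all graphs, a placement of cost at most $(2+\varepsilon)\mathrm{OPT}$ using $a$ extra slots can be found in expected time polynomial in the input size and $1/\varepsilon$.*

(c) *On planar graphs with polynomially bounded demands, a placement of cost at most $(1+\varepsilon)\mathrm{OPT}$ with loads at most $(1+\varepsilon)q(u)+a$ can be found in expected polynomial time for each fixed $\varepsilon$.*

## 5. Hardness on Stars

We now show that the number of extra slots in Corollary 4.3(a) is optimal up to the logarithmic factors.

**Theorem 5.1.** *There is an absolute constant $c_0>0$ such that the following holds for each fixed integer $a\ge1$. Given a number $L>0$ and a feasible instance on a star with unit lengths, unit sizes and no storage costs, it is NP-hard to distinguish between these two cases:*

- $\mathrm{OPT}\le L$;
- *every placement using $a$ extra slots costs at least $(1+c_0/a)L$.*

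*Proof.* Petrank [20] proved the following for some constants $\Delta$ and $\delta>0$. Consider $3K$ elements and a family of triples, with each element in at most $\Delta$ triples. It is NP-hard to distinguish the case in which there are $K$ disjoint triples from the case in which every disjoint subfamily has at most $(1-\delta)K$ triples. We may assume that every element lies in some triple, so there are at least $K$ triples.

In the second case, any $K$ triples leave at least $\delta K$ elements uncovered. To see this, scan them in any order. The triples that meet no earlier triple are disjoint. Hence at least $\delta K$ triples meet an earlier one, and each of these covers at most two new elements.

Put
$$c=\frac{(\delta/3)^{3/2}}{2\sqrt3\,\Delta^2}\le1,\qquad t=\lceil(5a/c)^2\rceil.$$
We may assume $K\ge\Delta t^3$, since smaller instances can be solved by enumeration. Call a sequence $v=(e_1,\dots,e_t)$ of elements *spread* if no triple contains $e_j$ and $e_{j'}$ for distinct indices $j,j'$. At most a fraction $t^2\Delta/K\le1/t$ of all sequences are not spread, and every element occurs in a spread sequence.

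The items are the triples. The star has a center with cache size $K$, and one leaf for each spread sequence. All nodes are core nodes. For a leaf $v$, let $I(v)$ be the set of triples that contain a term of $v$. The leaf has cache size $|I(v)|-t$ and a unit demand for each item of $I(v)$. There are no other demands. The total cache size is at least the number of triples, so the instance is feasible. Let $L$ be $t$ times the number of leaves.

Suppose that there are $K$ disjoint triples. Store them at the center. Exactly $t$ of them belong to $I(v)$, so each leaf $v$ can store all its other items. This placement is feasible and has cost $L$.

Now assume the second case, and consider a placement using $a$ extra slots. Choose a family $\mathcal M$ of exactly $K$ triples that contains all but at most $a$ of the items stored at the center. Let $\zeta(e)$ be the number of triples of $\mathcal M$ that contain $e$, and put $Z(v)=\sum_j\zeta(e_j)$.

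A leaf $v$ misses at least $t-a$ items of $I(v)$, and at most $Z(v)+a$ of them are stored at the center. A missed item costs $1$ if it is at the center, and $2$ otherwise. So the leaf pays at least
$$(t-a)+(t-2a-Z(v))^+\ge t-3a+(t-Z(v))^+.\tag{5.1}$$

For a uniformly random sequence, the variables $\zeta(e_j)-1$ are independent. They have mean $0$, variance at least $\delta/3$, and absolute value at most $\Delta$. Hence $\mathbb E(Z-t)^2\ge\delta t/3$ and $\mathbb E(Z-t)^4\le3\Delta^4t^2$. By Hölder's inequality,
$$\mathbb E(t-Z)^+=\frac12\,\mathbb E|Z-t|\ge\frac{\bigl(\mathbb E(Z-t)^2\bigr)^{3/2}}{2\bigl(\mathbb E(Z-t)^4\bigr)^{1/2}}\ge c\sqrt t\ge5a.$$
Sequences that are not spread contribute at most $1$ to this expectation. Therefore the average of (5.1) over the leaves is at least $t+2a-1\ge t+a$. Since $t\le26a^2/c^2$, the theorem holds with $c_0=c^2/26$. $\square$

**Remark 5.1.** Without extra slots there is an explicit bound. For every $\varepsilon>0$, it is NP-hard to decide whether $K$ sets of a given family cover all elements, or no $K$ sets cover more than a fraction $1-1/e+\varepsilon$ of them [9]. Apply the construction with $t=1$ to such a family. In the first case, each leaf pays $1$. In the second, each leaf pays at least $1$, and each leaf not covered by the sets at the center pays at least $2$. So every constant ratio below $1+1/e$ is NP-hard on stars.

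## 6. Conclusion

We showed that, with a constant number of extra slots per cache, cache placement with any number of items reduces almost without loss to facility location with one item. On networks of bounded treewidth this gives a randomized approximation scheme whose running time is polynomial in both the number of items and $1/\varepsilon$. Its use of extra slots is optimal up to a factor $O(\log^2\varepsilon^{-1})$.

Our constants are large and have not been optimized, and we have not tested the algorithm experimentally. It remains open whether the logarithmic factors can be removed, and whether the factor $1+\varepsilon$ on the cache sizes can be avoided on planar networks. The results do not cover the version of the problem with link capacities.
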